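# When finite memory forces U-shaped learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; Memory states; Recall queries; Teaching sets

## Abstract

A learner makes a *U-shape* when it abandons a correct conjecture and later returns to a correct one. U-shapes are known to be necessary for some classes when memory is limited to finitely many states, and for some classes when it is limited to boundedly many recall queries. We allow both kinds of memory at once and determine which classes of infinite languages force U-shapes.

Call a class *shallow* if, for some $s$, it is exhausted by finitely many rounds of deleting every language that some $s$ or fewer of its elements distinguish from all other remaining languages. A shallow class of infinite languages has a finite-memory learner, not necessarily computable, that makes no U-shapes. On a class that is not shallow, every successful finite-memory learner makes $\Omega(t)$ U-shapes within $t$ data in the worst case. For infinitely many $t$, it makes linearly many with high probability even on independent samples. In both bounds the target may depend on $t$, and so may the distribution. For uniformly computably enumerable families of infinite languages, the worst-case dichotomy also holds for computable learners, with an effective form of shallowness.

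As a consequence, familiar classes need U-shapes. Integer polynomials, periodic sequences and bracket languages of bounded depth are each learnable with one query and a single state. Yet no constant numbers of states and queries make the U-shapes sublinear.

## 1. Introduction

Section 1.1 describes the question and the earlier work on it. Section 1.2 outlines our method, and Section 1.3 lists the results.

### 1.1. U-shapes and limited memory

Children sometimes master a piece of behavior, lose it, and then regain it. The best known example is the English past tense. Gold's model of learning from positive data [10] lets one ask whether such regressions are ever unavoidable; see [3] for a survey.

They are avoidable for explanatory learners with unlimited memory [1]. They are also avoidable for iterative learners [7], and for learners that use finitely but unboundedly many states on each text [5,12].

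Carlucci, Case, Jain and Stephan [4] introduced two more severe limitations. A *bounded memory states* learner carries only one of $c$ states from step to step. A *memoryless feedback* learner carries nothing, but on each datum it may ask $k$ questions of the form "have I seen $y$ before?". They showed that for each $k>0$ some classes need U-shapes when $k$ queries are allowed.

Case and Kötzing [5] then showed that enlarging the parameter does not help computable learners. Three states can achieve what no fixed number of states achieves without U-shapes [5, Theorem 3.3]. One query can achieve what no fixed number of queries achieves without U-shapes, even on infinite languages [5, Theorem 4.6]. They also introduced sequential queries, which they call *recall* queries.

The witnesses in [5] are self-learning classes, and the proofs diagonalize against programs. These theorems establish that some tasks force U-shapes. They leave open which tasks do, whether ordinary tasks are among them, and how many U-shapes are forced. They also leave open whether a little of each kind of memory would remove the need.

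We answer these questions for learners that have both finitely many states and boundedly many recall queries. We know of no earlier structural characterization for learners with recall queries.

### 1.2. Techniques

The main argument shows that a finite-memory learner can be steered. We first present a bounded set of data. Afterwards every kind of state transition is either disabled for good or available in many non-interfering copies. Using these copies, any conjecture that the learner could ever reach again can be reached within a bounded number of steps.

If many wrong conjectures remain available, we alternate them with right ones and obtain many U-shapes. If few remain, a majority vote identifies the target. This vote depends on only boundedly many positive examples, which is what makes the class shallow.

Several ingredients are borrowed.

- Thinning a graph of queries to an independent set is used in [5, Lemma 4.5].
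- Arguments about the transition graph of a finite-state learner appear in [4,12].
- Ranking runs by their strings of oracle answers is a familiar device from complexity theory [13].
- Spoiling a conjecture once it is found to be premature is standard; see [1,6].

Shallowness is itself close to known notions. It says that the class has a positive teaching sequence, in the sense of [15,9], of finite length and finite order. Without the bound on the sample size it corresponds to the finite levels of the accumulation order, which governs mind changes [14].

### 1.3. Results

Our main result is Theorem 3.4. For a class of infinite languages, the following are equivalent when learners need not be computable:

- some finite-memory learner learns it with a sublinear worst-case number of U-shapes;
- some finite-memory learner learns it and never changes a correct conjecture;
- the class is shallow.

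The theorem has a version for computable learners, valid for subclasses of uniformly computably enumerable families of infinite languages. The linear lower bound for classes that are not shallow (Corollary 3.2) also allows finite languages.

Theorem 4.1 shows that the lower bound does not depend on an adversarial order of presentation. For infinitely many sample sizes it holds with high probability on independent samples from a suitably chosen distribution.

Section 5 gives natural classes that one query suffices to learn but that are not shallow. It then shows that the restriction to boundedly many queries is exactly what matters. With any computable, nondecreasing, unbounded query budget, every explanatorily learnable class of infinite languages is learnable without U-shapes (Theorem 5.3).

## 2. Mathematical preliminaries

We write $W_e$ for the computably enumerable (c.e.) set with index $e$, and $W_{e,t}$ for the part enumerated within $t$ steps. A *language* is a c.e. subset of $\mathbb N$. Strings and tuples are coded as numbers.

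A sequence is *over* $L$ if its entries lie in $L\cup\{\#\}$, where $\#$ is a pause. Its *content* is the set of its entries other than $\#$. A *text* for $L$ is an infinite sequence with content $L$. We write $\sigma[i]$ for the first $i$ entries of $\sigma$.

### 2.1. Finite-memory learners

**Definition 2.1.** A *$(c,k)$-learner* $h$ has $c$ states, an initial state, and an initial output in $\mathbb N\cup\{?\}$. In each step it receives a datum $x\in\mathbb N\cup\{\#\}$. Knowing only $x$ and its state, it asks at most $k$ *recall queries*, one after another. A query for $y$ reveals whether $y$ occurred strictly before this step. Then $h$ either diverges, or chooses its next state and an output in $\mathbb N\cup\{?\}$.

A *finite-memory learner* is a $(c,k)$-learner for some $c$ and $k$. Learners are assumed computable only where this is stated.

In the notation of [5], $k=0$ gives $\mathbf{BMS}_c$. The case $c=1$ gives $\mathbf{MLR}_k$, which includes $\mathbf{MLF}_k$.

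The *current conjecture* $h^*(\sigma)$ is the last output other than $?$ on $\sigma$. For a target $L$, we say that $h$ is *right* after $\sigma$ if $h^*(\sigma)$ exists and is an index for $L$.

- $h$ *learns* $L$ if, on every text for $L$, it is always defined and its current conjecture converges to an index for $L$.
- $h$ *recovers on* $L$ if it is defined on all sequences over $L$, and each finite one has an extension over $L$ after which $h$ is right.

Our lower bounds need only the second property. It follows from learning, and also from behaviorally correct learning.

A *U-shape* on $\sigma$ is a position $i$ such that $h$ is right after $\sigma[i]$ but not after $\sigma[i+1]$. For a given class $\mathcal L$, let $U_h(t)$ be the largest number of U-shapes on a sequence of length $t$ over a target in $\mathcal L$.

The learner is *non-U-shaped* if $U_h$ is identically zero. It is *strongly non-U-shaped* if, on targets in $\mathcal L$, it never replaces a right conjecture even by an equivalent index.

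### 2.2. Shallow classes and rankings

**Definition 2.2.** Let $\partial_s\mathcal L$ consist of those $L\in\mathcal L$ such that every $S\subseteq L$ with $|S|\le s$ is contained in another member of $\mathcal L$. The class $\mathcal L$ is *shallow* if $\partial_s^m\mathcal L=\emptyset$ for some $s,m\in\mathbb N$.

The next notion carries the same information and has an effective version.

**Definition 2.3.** Consider triples $(S,r,e)$ consisting of a finite *sample* $S$, a *rank* $r\in\mathbb N$ and an index $e$. A triple *fits* $L$ if $S\subseteq L$. A *ranking* for $\mathcal L$ is a set of triples such that

1. sample sizes and ranks are bounded by constants;
2. each $L\in\mathcal L$ is fitted by some triple, and every triple of highest rank among those fitting $L$ has $W_e=L$.

The ranking is *strict* if, for each $L\in\mathcal L$, no fitting triple of lower rank has $W_e=L$.

**Lemma 2.4.** *If $\mathcal L$ has a ranking with samples of size at most $s$, then $\partial_s^m\mathcal L=\emptyset$ for some $m$. Every shallow class has a strict ranking.*

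*Proof.* Given a ranking, choose a highest fitting triple $(S_L,r_L,e_L)$ for each $L\in\mathcal L$. If $S_L\subseteq L'$ for another $L'\in\mathcal L$, then this triple fits $L'$ but does not describe it. Hence $r_{L'}>r_L$. So each application of $\partial_s$ deletes all remaining languages with the largest $r_L$, and there are only finitely many ranks.

Conversely, suppose $\partial_s^m\mathcal L=\emptyset$. For $L\in\partial_s^j\mathcal L\setminus\partial_s^{j+1}\mathcal L$, choose $S_L\subseteq L$ of size at most $s$ that lies in no other member of $\partial_s^j\mathcal L$. Use the triple $(S_L,m-j,e_L)$, where $e_L$ is an index for $L$. Any other member of $\mathcal L$ containing $S_L$ was deleted earlier, so its own triple has higher rank. These triples form a strict ranking. □

**Lemma 2.5.** *If a class of infinite languages has a c.e. ranking, then it has a strict c.e. ranking.*

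*Proof.* In each triple $(S,r,e)$, replace $e$ by an index $e'$ for the following process. Enumerate $W_e$, but stop forever upon discovering a triple of the original ranking whose rank exceeds $r$ and whose sample lies in $W_e$. Then $W_{e'}$ is finite or equals $W_e$.

For a highest triple fitting $L$, the process never stops, so $W_{e'}=L$. For a lower triple with $W_e=L$, it stops. Since $L$ is infinite, no lower triple has $W_{e'}=L$. □

### 2.3. Identification by boundedly many questions

A *witness question* presents a family of finite objects, each with a finite *support*. The truthful answer for $L$ is "no" if no object has its support in $L$. Otherwise, any object with support in $L$ is a truthful answer. Membership questions are a special case.

**Lemma 2.6 (Witness Lemma).** *Suppose a procedure asks witness questions about objects with supports of size at most $s$. Suppose that, for every $L\in\mathcal L$, every truthful run asks at most $m$ questions and ends with an index for $L$. Then $\mathcal L$ has a ranking with samples of size at most $sm$. If the procedure is computable and presents its families by c.e. indices, then the ranking is c.e.*

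*Proof.* Consider all halting runs with at most $m$ questions in which each answer is either "no" or a member of the presented family. Each such run gives a triple $(S,r,e)$, as follows.

- $S$ is the union of the supports of the returned objects.
- $r$ has $m$ binary digits. Its $i$-th digit from the left is $1$ exactly if the $i$-th question was asked and an object was returned.
- $e$ is the output.

Fix $L\in\mathcal L$. A truthful run gives a fitting triple. Now take a run that gives a fitting triple of highest rank. The objects returned in it are truthful answers.

Suppose it contains a false "no". Replace the first one by a truthful answer, and continue truthfully from there. The resulting run is truthful, so it halts, and it gives a fitting triple of higher rank. This is impossible. Hence the original run is truthful, and $W_e=L$. □

### 2.4. Stocks of rules

In this subsection and in the proofs of Theorems 3.1 and 4.1, $h$ is a $(c,k)$-learner with $k\geq1$ that begins every step on a datum $x\ne\#$ by recalling $x$. This costs one extra query. We put
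$$T=c^2+c,\qquad \kappa=T^2k(2Tk+1).$$

A *rule* $\rho$ records one halting step of $h$. It consists of a source state, a datum $x(\rho)$, the sets $P(\rho)$ and $N(\rho)$ of queries answered "yes" and "no", a next state, and an output. The two sets are disjoint, their total size is at most $k$, and
$$x(\rho)\in P(\rho)\cup N(\rho)\cup\{\#\}. \tag{1}$$
If $h$ is computable, its rules form a c.e. set.

The *support* of $\rho$ is $(P(\rho)\cup\{x(\rho)\})\setminus\{\#\}$. The rule is *over* $L$ if its support lies in $L$. Every step on a sequence over $L$ performs a rule over $L$.

The rule is *armed* after $\sigma$ if
$$P(\rho)\subseteq\operatorname{content}(\sigma)\quad\text{and}\quad N(\rho)\cap\operatorname{content}(\sigma)=\emptyset.$$
If $\rho$ is armed and $h$ is in its source state, then presenting $x(\rho)$ makes $h$ perform $\rho$.

A *type* is a set of rules. There are $T$ *standard types*. The type $(q,q')$ consists of the rules from state $q$ to state $q'$. The type $(q,!)$ consists of the rules with source $q$ and output different from $?$.

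**Lemma 2.7 (Stock Lemma).** *Let at most $T$ types, a finite set $B_0\subseteq L$, and positive integers $R_0,\dots,R_T$ be given. A procedure asking witness questions about $L$ finds*

- *a division of the types into* dead *and* live *ones, with $j$ dead types, say;*
- *a set $B$ with $B_0\subseteq B\subseteq L$ and $|B\setminus B_0|\le\kappa(R_0+\dots+R_{j-1})$;*
- *for each live type, a list of $R_j$ rules of that type over $L$.*

*The entries of these lists form the* stock, *and the following hold.*

(a) *Every rule $\rho$ over $L$ of a dead type has $N(\rho)\cap B\ne\emptyset$.*

(b) *The sets $N(\rho)\cap L$ of the stock entries are pairwise disjoint. None of them meets $B$, or meets $P(\rho')$ for any stock entry $\rho'$.*

*The number of questions is bounded by a polynomial in $c$, $k$ and $\max_iR_i$. The procedure is effective if the types are c.e.*

A rule may occur in the stock several times. Its occurrences count as different entries.

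*Proof.* Start with $B=B_0$ and no dead types, and work in rounds $j=0,1,\dots$.

In round $j$, put $Z=B$ and $M=(2Tk+1)TR_j$. For each type not yet dead, repeat the following $M$ times. Ask for a rule $\rho$ of that type over $L$ with $N(\rho)\cap Z=\emptyset$. If one is returned, find $N(\rho)\cap L$ by membership questions and add it to $Z$. If the answer is "no", declare the type dead, put $B=Z$, and begin the next round at once.

An interrupted round kills one type and adds at most $TMk=\kappa R_j$ elements to $B$. Hence some round $j\le T$ is completed. This proves (a) and the bounds on $B$ and on the number of questions.

The completed round supplies $M$ rules of each live type. Their sets $N(\rho)\cap L$ are pairwise disjoint and avoid $B$. Let the $i$-th *bundle* consist of the $i$-th rule of each live type. Draw an arc from one bundle to another if a set $P(\rho)$ from the first meets a set $N(\rho')$ from the second.

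Since $P(\rho)\subseteq L$, every out-degree is at most $Tk$. Every nonempty induced subgraph therefore has a vertex with at most $2Tk$ neighbors. Greedy selection gives $M/(2Tk+1)=TR_j$ bundles with no arcs between them.

Assign $R_j$ of these bundles to each live type, using no bundle twice. From each bundle keep only the rule of its assigned type. The resulting stock satisfies (b). □

Suppose the lemma has been applied to the standard types. The *live graph* has the states as vertices and an arc $q\to q'$ whenever $(q,q')$ is live. A *sink* is a strongly connected component that no arc leaves. A sink is *silent* if $(q,!)$ is dead for all its states $q$.

From every state, some sink can be reached along at most $c-1$ arcs. We will use three consequences of (a) and (b), all for sequences over $L$.

**(F1)** Once $B$ has been seen, $h$ performs no rule of a dead type. In particular, it cannot leave a sink.

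**(F2)** Suppose $h$ recovers on $L$, has seen $B$, and is in a silent sink. Then it is right, because its conjecture can never change again.

**(F3)** Each datum lies in $N(\rho)$ for at most one stock entry $\rho$. So each step disarms at most one entry.

## 3. No U-shapes or linearly many

The first theorem extracts a ranking from any learner that makes few U-shapes. It allows finite languages.

**Theorem 3.1.** *There is a polynomial $C(c,k)$ with the following property. Let $h$ be a $(c,k)$-learner that recovers on every member of $\mathcal L$. Suppose that, for some $u\ge1$,*
$$U_h\bigl(C(c,k)\,u\bigr)<u.$$
*Then $\mathcal L$ has a ranking whose sample sizes are bounded by a polynomial in $c$, $k$ and $u$. If $h$ is computable, the ranking is c.e.*

*Proof.* Normalize $h$ as in Section 2.4, and let $k$ denote the increased number of queries. Put
$$C=12\kappa T(k+c),\qquad R=2c+4u(k+c).$$
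We describe a procedure to which the Witness Lemma applies. Let $L\in\mathcal L$.

Apply the Stock Lemma to the standard types, with $B_0=\emptyset$ and all $R_j=R$. Let $\sigma_1$ list, without repetition, $B$ and the sets $P(\rho)$ of all stock entries. By (b), the whole stock is armed after $\sigma_1$.

Simulate $h$ on $\sigma_1$. Then use at most $c-1$ stock entries to lead $h$ into a sink $K$; this is possible by (F3). Call the resulting sequence $\sigma_0$.

If $K$ is silent, output $h^*(\sigma_0)$. This is right by (F2).

Otherwise, choose $q\in K$ with $(q,!)$ live. Let $e_1,\dots,e_R$ be the conjectures in its list, and output an index for
$$\{y : y\in W_{e_i}\text{ for more than }R/2\text{ values of }i\}.$$
This set is $L$ if fewer than $R/2$ of the $e_i$ are wrong. Suppose, for a contradiction, that at least $R/2$ are wrong.

**Claim 1.** *Let $\sigma$ be an extension of $\sigma_0$ over $L$ with $|\sigma|+k+c<|\sigma_1|+R/2$. Let $\rho$ be any rule over $L$ with source in $K$ and $N(\rho)\cap\operatorname{content}(\sigma)=\emptyset$. Then $\sigma$ can be extended over $L$ by at most $k+c$ data so that $h$ performs $\rho$ in the last step.*

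*Proof of Claim 1.* First present $P(\rho)$. By (F1), $h$ stays in $K$.

Next follow a shortest path in $K$ to the source of $\rho$. For each arc, use an armed stock entry whose datum is not in $N(\rho)$. We check that one exists at each step.

By (F3), fewer than $R/2$ entries have been disarmed. Consider an armed entry $\rho'$ with $x(\rho')\in N(\rho)$. This datum has not been seen, so it is not in $P(\rho')$. By (1), it lies in $N(\rho')\cap L$. By (b), there are at most $k\le R/2$ such entries. Each list has $R$ entries, so a suitable one remains.

At the end of the path, $P(\rho)$ has been seen and $N(\rho)$ has not. Present $x(\rho)$. □ (Claim 1)

Starting from $\sigma_0$, repeat the following two moves $u$ times. In each move, $\sigma$ is the sequence built so far.

1. *Make $h$ right.* If it is already right, do nothing. Otherwise, since $h$ recovers, it outputs an index for $L$ at some later step of an extension of $\sigma$ over $L$. The rule $\rho$ performed at that step has its source in $K$, by (F1), and $N(\rho)$ avoids $\operatorname{content}(\sigma)$. Apply Claim 1 to $\rho$.
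2. *Make $h$ wrong.* Fewer than $R/2$ stock entries have been disarmed. So some entry of type $(q,!)$ with a wrong conjecture is still armed. Apply Claim 1 to it.

At most $c-1+2u(k+c)<R/2$ data follow $\sigma_1$, so the length condition of Claim 1 holds throughout. The final sequence has at least $u$ U-shapes. Its length is at most
$$\kappa TR+TkR+R/2\le2\kappa TR\le Cu.$$
After padding with pauses, this contradicts $U_h(Cu)<u$.

Thus every truthful run outputs an index for $L$. The number of questions is polynomial in $c,k,u$, and supports have size at most $k$. The procedure is effective when $h$ is computable. The Witness Lemma gives the ranking. □

Together with Lemma 2.4, this yields the lower bound.

**Corollary 3.2.** *Let $\mathcal L$ be a class that is not shallow. Every $(c,k)$-learner that recovers on all its members satisfies $U_h(t)\ge\lfloor t/C(c,k)\rfloor$ for all $t$.*

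For the converse, the learner keeps a rank in its state and uses the current datum to decide which triple to test.

**Lemma 3.3.** *Let $\mathcal L$ be a class of infinite languages with a strict ranking whose sample sizes are at most $s$ and whose ranks are at most $m$. Then a strongly non-U-shaped $(m+2,s)$-learner learns $\mathcal L$, making at most $m+1$ conjectures on each text.*

*If the ranking is c.e. and $\mathcal L$ is contained in a uniformly c.e. family of infinite languages, then this learner can be taken total and computable.*

*Proof.* Assume $\mathcal L\ne\emptyset$. Let $L_0,L_1,\dots$ be infinite languages that include all members of $\mathcal L$. Choose $x_0<x_1<\cdots$ with $x_n\in L_i$ whenever $n=\langle i,j,l\rangle$, where $\langle\cdot,\cdot,\cdot\rangle$ is a computable bijection. Put $a(x_{\langle i,j,l\rangle})=j$, and put $a(x)=0$ for all other $x$.

On every $L_i$, the function $a$ takes every value infinitely often. If the $L_i$ are uniformly c.e., we can choose the $x_n$ computably. Then $a$ is computable because the $x_n$ increase.

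List the ranking as $(S_j,r_j,e_j)_{j\in\mathbb N}$, allowing repetitions. The learner has states $-1,0,\dots,m$, and starts in state $-1$ with output $?$. On a datum $x\neq\#$, it puts $j=a(x)$ and recalls the elements of $S_j$. If all have been seen and $r_j$ exceeds its state, it outputs $e_j$ and moves to state $r_j$. In every other case it outputs $?$ and keeps its state.

On a text for $L\in\mathcal L$, only fitting triples are adopted, and their ranks strictly increase. A highest fitting triple is tested again after its sample has appeared. Hence the state eventually reaches the highest fitting rank. The conjecture made at that moment is right and is never changed. By strictness, all earlier conjectures are wrong. □

**Theorem 3.4 (Characterization).** *For a class $\mathcal L$ of infinite languages, the following are equivalent.*

(i) *Some finite-memory learner $h$ learns $\mathcal L$ with $\liminf_{t\to\infty}U_h(t)/t=0$.*

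(ii) *Some non-U-shaped finite-memory learner learns $\mathcal L$.*

(iii) *Some strongly non-U-shaped finite-memory learner learns $\mathcal L$ with a constant bound on its mind changes.*

(iv) *$\mathcal L$ is shallow.*

*Suppose in addition that $\mathcal L$ is contained in a uniformly c.e. family of infinite languages. Then (i), (ii) and (iii) for computable learners are equivalent to each other and to the existence of a c.e. ranking for $\mathcal L$.*

*Proof.* In both versions, (iii) implies (ii), and (ii) implies (i).

Corollary 3.2 shows that (i) implies (iv). Lemmas 2.4 and 3.3 show that (iv) implies (iii).

For a computable learner as in (i), the hypothesis of Theorem 3.1 holds for some $u$. So $\mathcal L$ has a c.e. ranking. From any c.e. ranking, Lemmas 2.5 and 3.3 give a computable learner as in (iii). □

## 4. Random data

The sequences built in Theorem 3.1 are carefully ordered. We now show that independent samples also produce U-shapes at a constant rate.

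**Theorem 4.1.** *Let $\mathcal L$ be a class that is not shallow, and let $h$ be a $(c,k)$-learner that recovers on all its members. For every $\eta\in(0,1)$ there is $\varepsilon=\varepsilon(c,k,\eta)>0$ with the following property.*

*For infinitely many $t$, there are $L\in\mathcal L$ and a distribution $\mu$ with support $L\cup\{\#\}$ such that, with probability at least $1-\eta$, the learner makes at least $\varepsilon t$ U-shapes on $t$ independent samples from $\mu$.*

*Proof.* Normalize $h$ as in Section 2.4. Choose a positive integer $\lambda$ with $8Tk\,e^{-\lambda/(8Tk)}\le\eta/5$, and put
$$\gamma=\frac{\eta}{40\lambda},\qquad p=\frac{\gamma}{8T},\qquad \varepsilon=\frac{p^{3c}}{24c}.$$
Let $n$ be sufficiently large in terms of $c,k,\eta$. We find a suitable $t$ that tends to infinity with $n$.

*Choice of the target.* Consider the following procedure. Apply the Stock Lemma to the standard types, with $B_0=\emptyset$ and
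$$R_0=n,\qquad R_{j+1}=\kappa^2(R_0+\dots+R_j)^2.$$
Call the result the *first stock*, and let $R$ be the length of its lists. Then $R\ge n$ and $|B|\le\sqrt R$.

Next ask for a sequence $\sigma$ over the target such that $|\sigma|\le R^2$, $B\subseteq\operatorname{content}(\sigma)$, and $\sigma$ leaves $h$ in a silent sink. The support of $\sigma$ is its content. The *candidates* are the conjectures occurring in the first stock, together with $h^*(\sigma)$ if a sequence is returned.

Suppose that, for every target in $\mathcal L$ and every truthful run, some candidate is right. For each two candidates describing different languages, ask about membership of the least element on which they differ. Output a candidate consistent with all these answers. It is right. The number of questions and the sizes of the supports are bounded in terms of $c,k,n$. By Lemmas 2.6 and 2.4, $\mathcal L$ would be shallow.

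We may therefore fix $L\in\mathcal L$ and a truthful run in which no candidate is right. All conjectures in the first stock are wrong. By (F2), the last question was answered "no".

*A supply of right conjectures.* Let $B'$ be the union of $B$ and the sets $P(\rho)$ of the first stock. For each state $q$, let the type $(q,+)$ consist of the rules with source $q$ that output an index for $L$.

Apply the Stock Lemma to these types, with initial set $B'$ and constant list length
$$R'=\lfloor R/(4\kappa T)\rfloor.$$
This gives a set $B''\supseteq B'$ and a *second stock*. Let $Y$ be the union of $B''\setminus B'$ and all sets $P(\rho)$ and $N(\rho)\cap L$ of the second stock. Then $Y\subseteq L$ and
$$|Y|\le\kappa TR'+TkR'\le2\kappa TR'\le R/2.$$

From each list of the first stock, select $R'$ entries whose sets $N(\rho)$ avoid $Y$. This is possible by (F3). The selected entries and the second stock form the *final stock*, which has at most $2T$ lists of length $R'$. It is nonempty, since $h$ performs some rule after seeing $B$.

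The final stock satisfies (b) with respect to $B$. Within either stock this is already known. Between the stocks, the selected entries have $N(\rho)\cap Y=\emptyset$, and the entries of the second stock have $N(\rho)\cap B'=\emptyset$.

Let $V$ be the union of $B$ and the supports of the final stock.

**Claim 1.** *Suppose $\sigma$ is over $V$, has length at most $R^2$, contains all of $B$, and leaves $h$ in a sink $K$. Then there are $q,q'\in K$ such that $(q,!)$ and $(q',+)$ are live.*

*Proof of Claim 1.* The sink is not silent, because the last question was answered "no". This gives $q$.

Suppose $(q',+)$ is dead for every $q'\in K$. Extend $\sigma$ by a listing of $B''$. The learner stays in $K$ and has now seen $P(\rho)$ for every entry of the first stock.

All data seen lie in $B'$, lie in $Y$, or are data of selected entries. Elements of $B'$ disarm no entry of the first stock. So at most $2\kappa TR'+TR'\le3R/4$ of its entries are disarmed.

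Since $R/4>c$, we can use the first stock to lead $h$ to $q$ and make it output a wrong conjecture. From then on $h$ stays in $K$. Having seen $B''$, it can never again output an index for $L$. This contradicts recovery. □ (Claim 1)

*The distribution.* Put $t=2\lambda R'$, which is at most $R^2$ for large $n$. Define $\mu_0$ by the following draw.

- With probability $1/4$, take a uniform element of $B$.
- With probability $1/4$, take a uniform entry $\rho$ of the final stock, and then a uniform element of $P(\rho)$.
- With probability $\gamma$, take $x(\rho)$ for a uniform entry $\rho$ of the final stock.
- With the remaining probability, or if the set to be sampled is empty, take $\#$.

Call a time *good* if $B$ has been seen and every list of the final stock has at least $R'/2$ armed entries. All times from $t/2$ to $t$ are good unless one of the following three events occurs.

1. *Some element of $B$ is missing from the first $t/2$ samples.* This has probability at most $\sqrt R\,e^{-\lambda R'/(4\sqrt R)}$, which is at most $\eta/5$ for large $n$.
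2. *For more than $R'/4$ entries, some element of $P(\rho)$ is missing from the first $t/2$ samples.* Each such element has mass at least $1/(8TkR')$. So a given entry is affected with probability at most $ke^{-\lambda/(8Tk)}$. By Markov's inequality, the event has probability at most $8Tk\,e^{-\lambda/(8Tk)}\le\eta/5$.
3. *More than $R'/4$ of the $t$ draws are of the third kind.* By Markov's inequality, this has probability at most $8\gamma\lambda=\eta/5$.

Indeed, by (b), only draws of the third kind can lie in a set $N(\rho)$ of the final stock, and each lies in at most one.

*Counting U-shapes.* Cut $b=\lfloor t/(6c)\rfloor$ disjoint blocks of length $3c$ from the second half of the sample. Consider a block that starts at a good time.

For large $n$, every list has at least $R'/2-3c\ge R'/4$ armed entries throughout the block. Hence, whenever $h$ is in the source state of a list, its next step performs an entry of that list with conditional probability at least
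$$\gamma\cdot\frac{R'/4}{2TR'}=p.$$

Now prescribe the following moves: go to a sink, go to the state $q'$ of Claim 1, output a right conjecture, go to $q$, and output a wrong conjecture. They take at most $3c$ steps. Thus, conditionally on any past that makes its start good, the block contains a U-shape with probability at least $p^{3c}$.

Let $X_i=1$ if block $i$ contains a U-shape or does not start at a good time, and let $X_i=0$ otherwise. Conditionally on any past, $X_i=1$ with probability at least $p^{3c}$. So $\sum_iX_i$ stochastically dominates a binomial variable with parameters $b$ and $p^{3c}$. For large $n$, with probability at least $1-\eta/5$,
$$\sum_iX_i\ge bp^{3c}/2\ge\varepsilon t.$$

Under $\mu_0$, there are therefore at least $\varepsilon t$ U-shapes with probability at least $1-4\eta/5$.

Finally, obtain $\mu$ by mixing into $\mu_0$, with weight $\eta/(5t)$, any distribution with support $L\cup\{\#\}$. This changes the probability of any event on $t$ samples by at most $\eta/5$. □

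## 5. Natural classes and the limits of the dichotomy

### 5.1. One query suffices to learn, but not to avoid U-shapes

**Theorem 5.1.** *Each of the following classes of infinite languages is learned by a computable $(1,1)$-learner and is not shallow.*

(a) *The graphs $\{(x,f(x)):x\in\mathbb N\}$ of polynomials $f$ with integer coefficients.*

(b) *The same graphs with an announced degree bound, that is, the sets $\{(d,x,f(x)):x\in\mathbb N\}$ with $\deg f\le d$.*

(c) *For each nonempty binary word $w$, the set of finite prefixes of $www\cdots$.*

(d) *For each $n\ge1$, the set $D_n$ of balanced bracket strings of nesting depth at most $n$.*

*Consequently, Corollary 3.2 and Theorem 4.1 apply to every finite-memory learner for any of these classes.*

*Proof.* For (a)–(c), the learner recalls its current datum. It outputs $?$ on pauses and repetitions, and makes a guess from the current datum alone when that datum is new. It suffices that all but finitely many elements of the target produce one fixed correct index.

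In (a), given $(x,y)$ with $x\ge3$, write $y$ in base $x$ with digits in $(-x/2,x/2]$. Guess the polynomial having these digits as coefficients. This is right once $x$ exceeds twice the largest absolute value of a coefficient. Part (b) is learned in the same way, retaining the tag $d$.

In (c), given a nonempty word $z$, guess the language of the shortest nonempty $v$ such that $z$ is a prefix of $vvv\cdots$. Let $w$ be the shortest word generating the target. Each of the finitely many shorter words is excluded by a long enough prefix, so all long $z$ give $v=w$.

In (d), let $z_n$ consist of $n$ opening brackets followed by $n$ closing brackets. On a string of depth $n\ge1$, recall $z_{n+1}$. Conjecture $D_n$ if it has not been seen, and output $?$ in all other cases. On a text for $D_m$, once $z_1,\dots,z_m$ have appeared, only $D_m$ is conjectured. It is conjectured on every further string of depth $m$, and there are infinitely many of these.

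To show that a class is not shallow, it suffices to find for each $s$ a nonempty subclass fixed by $\partial_s$.

For polynomials, $f$ and $f+\prod_{i=1}^{s}(X-x_i)$ are different but agree at $x_1,\dots,x_s$. So $\partial_s$ fixes class (a), and it fixes the part of class (b) with any given tag $d\ge s$.

Every finite binary word is a prefix of more than one periodic sequence, so $\partial_s$ fixes class (c). Since $D_n\subset D_{n+1}$, it also fixes class (d). □

The learners for (a)–(c) use their query only to ignore repetitions. Kleinberg, Mehrotra, Saberi and Velegkas [11] remove the same obstacle in memoryless language generation by assuming that each datum is repeated only finitely often.

The languages in (c) and (d) are regular. Class (b) shows that the bound on sample size in Definition 2.2 is essential. A learner with unlimited memory can wait for $d+1$ points and then make a single, correct conjecture. Finite memory nevertheless forces linearly many U-shapes.

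**Remark 5.2.** For fixed $d$, the integer polynomials of degree at most $d$ form a shallow class, since $d+1$ points determine each member. So U-shapes can be avoided, but the memory required grows with $d$.

Indeed, $\partial_s$ fixes this class for all $s\le d$. By Theorem 3.1 with $u=1$ and Lemma 2.4, any non-U-shaped $(c,k)$-learner for it has $c+k\ge d^{\Omega(1)}$. When U-shapes are permitted, $c=k=1$ suffices for all $d$.

### 5.2. Unboundedly many queries

Case and Kötzing [5, Theorem 4.3] obtain non-U-shaped memoryless learning of all explanatorily learnable classes of infinite languages, using $x+1$ queries on datum $x$. We show, without relying on that result, that arbitrarily slow computable growth suffices, even for strongly non-U-shaped learning.

**Theorem 5.3.** *Let $g\ge1$ be computable, nondecreasing and unbounded. Let $\mathcal L$ be a class of infinite languages that is explanatorily learnable by a computable learner with unlimited memory. Then $\mathcal L$ is learned by a computable, strongly non-U-shaped learner with one state that asks at most $g(x)$ queries on datum $x$, and none on pauses.*

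*Proof.* Let $M$ be a total computable learner with unlimited memory for $\mathcal L$. A sequence $\sigma$ over $L$ is *stabilizing* if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. Every $L\in\mathcal L$ has a stabilizing sequence, and every stabilizing sequence satisfies $W_{M(\sigma)}=L$ [2,8].

Order sequences by a coding in which every numerical entry is at most the code. For finite $D$, let $\ell(D,n)$ be the least $\sigma$ over $D$, if there is one, such that $\sigma$ has code below $n$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $D$ of length at most $n$.

Put $w(x)=g(x)-1$, and let $b(n)$ be the least $b\ge n$ with $w(b)\ge n$. Let $\pi(\sigma,n,E)$ be an index that enumerates $W_{M(\sigma)}$, but stops forever upon finding either

- an element of $W_{M(\sigma)}\setminus E$ below $b(n)$, or
- a sequence $\tau$ over $W_{M(\sigma)}$ with $M(\sigma\tau)\ne M(\sigma)$.

On datum $x$, the learner recalls $x$ and all numbers below $w(x)$. Let $D$ be the set of numbers below $w(x)$ already seen. Suppose $x$ is new and $\sigma=\ell(D,w(x))$ exists. The learner finds the least $n$ with $\ell(D\cap[0,n),n)=\sigma$. If $b(n)\le w(x)$, it outputs
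$$\pi\bigl(\sigma,n,D\cap[0,b(n))\bigr).$$
In all other cases it outputs $?$.

Fix $L\in\mathcal L$, and let $\sigma_L$ be its least stabilizing sequence. Let $n_L$ be least with $\ell(L\cap[0,n_L),n_L)=\sigma_L$. It exists because the finitely many smaller sequences over $L$ are all eventually refuted. Put $E_L=L\cap[0,b(n_L))$ and $e_L=\pi(\sigma_L,n_L,E_L)$. Then $W_{e_L}=L$.

Once $E_L$ has been seen, every new datum has $x\ge b(n_L)$, and so $w(x)\ge n_L$. All refutations of sequences smaller than $\sigma_L$ remain available. The learner therefore computes $\sigma=\sigma_L$ and $n=n_L$. It outputs $e_L$ if $w(x)\ge b(n_L)$, and $?$ otherwise. Since $L$ is infinite, it converges to $e_L$.

Now suppose some output $\pi(\sigma,n,E)$ is right. As $L$ is infinite, its enumeration never stops. Hence $W_{M(\sigma)}=L$, the sequence $\sigma$ is stabilizing on $L$, and $E=L\cap[0,b(n))$.

In particular, $\sigma=\ell(L\cap[0,n),n)$. The sequence $\sigma_L$ is no larger than $\sigma$ and passes the same test, so $\sigma=\sigma_L$. Minimality of $n$ gives $n=n_L$. Thus the output is $e_L$, and $E_L$ has already been seen. By the preceding paragraph, the conjecture never changes again. □

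## 6. Summary and open problems

Table 1 collects the results for classes of infinite languages.

| Memory | Class | U-shapes needed within $t$ data, in the worst case |
|---|---|---|
| Bounded states and queries; arbitrary learner | Shallow | None (Theorem 3.4) |
| Bounded states and queries; arbitrary learner | Learnable with such memory, but not shallow | $\Theta(t)$ (Corollary 3.2) |
| One state; queries growing as in Theorem 5.3; computable learner | Explanatorily learnable by a computable learner | None (Theorem 5.3) |

*Table 1. The number of U-shapes needed for classes of infinite languages.*

Three questions remain.

First, our lower bounds allow finite languages, but the characterization does not extend to them as it stands. The class of all two-element sets is shallow, yet no finite-memory learner learns it. On data from $\{0,\dots,n-1\}\cup\{\#\}$, a $(c,k)$-learner can make at most $c2^k(n+1)+1$ different conjectures, fewer than $\binom n2$ for large $n$. Is every shallow class that has a finite-memory learner also learnable by a non-U-shaped one, not necessarily computable?

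Second, the computable part of Theorem 3.4 assumes a uniformly c.e. family of infinite languages. This is used only to make the function $a$ in Lemma 3.3 computable. Are (i)–(iii) equivalent for computable learners on all classes of infinite languages?

Third, Theorem 4.1 gives a linear bound for infinitely many sample sizes. Does it hold for all sufficiently large ones?
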